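\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,a4wide}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{nn}{}[section]
\newtheorem{lemma}[nn]{Lemma}
\newtheorem{theorem}[nn]{Theorem}
\newtheorem{corollary}[nn]{Corollary}
\newtheorem{proposition}[nn]{Proposition}
\newtheorem{definition}[nn]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Choosing the lattice basis for lex-cuts: The exact worst-case exponent for convex sets without integer points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The lex-cut algorithm of Conforti, De Santis, Di Summa and Rinaldi solves an integer program by following the lexicographic order of a lattice basis. We determine how much an optimal choice of this basis can save. Fix $n\ge3$ and the objective $x_1$, and write $n=2^s+r$ with $0\le r<2^s$. Over the compact convex subsets of $[-U,U]^n$ without integer points, the worst-case number of cuts under the best basis is
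\[U^{\,n-s-r/\floor{n/2}+o(1)}\qquad(U\to\infty),\]
against $\Theta(U^{n-1})$ under the standard basis. The lower bound is attained by an explicit polytope. The exponent does not change if programs with a unique optimal solution are admitted, and it changes by at most $O((\log n)/n)$ if all compact convex subsets of the box are admitted.
\end{abstract}

\section{Introduction}

Conforti, De Santis, Di Summa and Rinaldi~\cite{CDDR} gave a finite cutting plane algorithm for the problem
\begin{equation}\label{eq:problem}
\min\{cx:x\in S\cap\Z^n\},
\end{equation}
where $S$ is compact and $c$ is a primitive integer vector. The algorithm completes $c$ to a lattice basis and then removes fractional points in the lexicographic order of that basis, using inequalities called lex-cuts. They show that it can take $2^n-1$ cuts on a convex subset of the unit cube with the standard basis, and they point out that the number of cuts depends on the basis.

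For convex $S$ one may hope that this dependence is very strong. A convex set without integer points is flat in some integer direction. Lenstra's algorithm~\cite{Lenstra} and its successors~\cite{Kannan,RR,Luo} exploit this to generate a number of subproblems that depends on $n$ only. These algorithms choose new directions in every subproblem, however, whereas the lex-cut algorithm commits to one basis.

In this paper we determine the price of that commitment. We fix $n\ge3$ and $c$, let $S$ range over the compact convex subsets of $[-U,U]^n$ without integer points, and let the basis be chosen optimally for each $S$. We prove that, as $U\to\infty$, the worst-case number of cuts is $U^{n-\sigma(n)+o(1)}$, where
\begin{equation}\label{eq:sigma}
\sigma(m):=s+\frac{r}{\floor{m/2}}\qquad\text{for } m=2^s+r\ge2,\quad 0\le r<2^s.
\end{equation}
Note that $\floor{\log_2m}\le\sigma(m)\le\ceil{\log_2m}$. So the best basis lowers the exponent from $n-1$ to about $n-\log_2n$, and no further. If only feasibility is to be decided, so that the first basis vector is free as well, the exponent is $n-\sigma(n+1)$. The first values are as follows.
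\[
\begin{array}{l|cccccccc}
n&3&4&5&6&7&8&9&10\\\hline
\text{first vector prescribed}&1&2&5/2&10/3&4&5&23/4&33/5\\
\text{all vectors free}&1&3/2&7/3&3&4&19/4&28/5&32/5
\end{array}
\]

The lower bound comes from a polytope built on a binary tree, with a different flat direction at each inner vertex of the tree. For the upper bound we thicken $S$ by a large symmetric convex set in such a way that few integer points are captured, and we read the basis off this set. The logarithm has its source in parity: an obstruction of codimension $j$ occupies a fraction $2^{-j}$ of the classes of $\Z^n$ modulo~$2$.

\smallskip

The closest earlier work concerns fixed orders and one-time changes of basis. Lee~\cite{Lee} gives programs in three variables on which Gomory's method needs a number of cuts exponential in the encoding length for every fixed order of the coordinates, while an adaptive order needs at most two. Aardal, Hurkens and Lenstra~\cite{AHL} and Krishnamoorthy and Pataki~\cite{KP} reformulate an integer program once, by basis reduction, and then branch on the new variables. Pataki and Tural~\cite{PT} prove that branching on these variables in a fixed order is very efficient on almost all instances with large coefficients, and they mention polynomiality in fixed dimension as a result one might hope for. Our lower bound excludes it when the order is fixed. Laarhoven~\cite{Laarhoven} compares the enumeration trees of different bases in another regime, that of random lattices of growing dimension. We do not know of an earlier determination of the worst-case exponent for the best basis.

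Two ingredients of the upper bound are classical. One is the use of midpoints of integer points of equal parity, as in the theorem of Doignon, Bell and Scarf~\cite{Doignon,Bell,Scarf}. The other is the symmetric region of Macbeath~\cite{Macbeath}.

\medskip

Section~\ref{sec:nodes} recalls the algorithm, states the main theorem and reduces it to a counting problem. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:upper} the upper bound, including its extension to feasible programs. In Section~\ref{sec:comp} we draw consequences for enumeration and compare with methods that change the basis. Some open questions are collected in Section~\ref{sec:conc}.

\section{Lex-cuts and the number of nodes}\label{sec:nodes}

\subsection{The algorithm and the main theorem}

Let $c^1,\dots,c^n$ be a lattice basis of $\Z^n$. We write $x\prec y$ if $(c^1x,\dots,c^nx)$ is lexicographically smaller than $(c^1y,\dots,c^ny)$. Given a nonempty compact set $S$, put
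\[\ell_i:=\ceil{\min\{c^ix:x\in S\}},\qquad K:=\{x\in\R^n:c^ix\ge\ell_i,\ i=1,\dots,n\}.\]
For $x\in K$, let $x^\uparrow$ be the lex-min point of $K\cap\Z^n$ with $x\preceq x^\uparrow$. If $k$ is the first index with $c^kx\notin\Z$, then
\[c^ix^\uparrow=c^ix\quad(i<k),\qquad c^kx^\uparrow=\ceil{c^kx},\qquad c^ix^\uparrow=\ell_i\quad(i>k).\]

The \emph{lex-cut algorithm} \cite[Algorithm~1]{CDDR} starts from the relaxation $S\cap K$. It stops when the relaxation is empty or its lex-min point $\bar x$ is integer. Otherwise, with $v=\bar x^\uparrow$ and $k$ the first index such that $c^k\bar x\notin\Z$, it adds the \emph{lex-cut}
\[c^k(x-v)+(c^kv-\ell_k)\sum_{i<k}\Big(\prod_{i<j<k}(c^jv-\ell_j+1)\Big)\,c^i(x-v)\ge0\]
and repeats. We use three facts from \cite[Propositions~2.5 and~3.2, Observation~4.1]{CDDR}. The cut is valid for
\[Q(v):=\conv\{x\in K\cap\Z^n:x\succeq v\},\]
the points $v$ of different iterations are distinct, and the algorithm terminates.

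\smallskip

From now on $n\ge3$ and $0\le p<n$ are fixed, and $U$ is a large integer. A lattice basis is \emph{admissible} if $c^i=e^i$, the $i$-th unit vector, for all $i\le p$. The case $p=1$ is problem~\eqref{eq:problem} with $c=e^1$. Any other fixed primitive objective reduces to this one by a unimodular transformation, which changes $U$ by a constant factor. The case $p=0$ is the feasibility problem. We set
\[m:=n-p+1=2^s+r\quad(0\le r<2^s),\qquad \mu:=\floor{m/2},\qquad \sigma:=\sigma(m)=s+r/\mu.\]
Then $1\le s<n$, $r\le\mu$ and $2^{s-1}\le\mu<2^s$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $n$ only.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $0\le p<n$ and $\epsilon>0$. The following hold for all sufficiently large $U$.
\begin{enumerate}[(i)]
\item There is a rational polytope $S\subseteq[-U,U]^n$ of encoding length $O(\log U)$, with no integer point, on which the lex-cut algorithm adds $\Omega(U^{n-\sigma})$ cuts for every admissible basis.
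\item For every nonempty compact convex set $S\subseteq[-U,U]^n$ with at most one integer point, there is an admissible basis for which the lex-cut algorithm adds at most $U^{n-\sigma+\epsilon}$ cuts.
\end{enumerate}
\end{theorem}

\subsection{Nodes}

\begin{definition}
For $0\le k\le n$, a \emph{node of level $k$} of $S$ is a vector $z\in\Z^k$ such that $z=(c^1x,\dots,c^kx)$ for some $x\in S$. If $S$ has a lex-min integer point $x^*$, the node is \emph{relevant} when it is not lexicographically larger than $(c^1x^*,\dots,c^kx^*)$. If $S\cap\Z^n=\emptyset$, all nodes are relevant.
\end{definition}

The nodes of level $k$ correspond bijectively to the integer translates of the subspace $\{x:c^1x=\dots=c^kx=0\}$ that meet $S$.

\begin{lemma}\label{lem:nodes}
\begin{enumerate}[(a)]
\item If $S$ is convex, the number of cuts is at most twice the number of relevant nodes of $S$.
\item If $S\cap\Z^n=\emptyset$, the number of cuts is at least the number of nodes of level $n-1$ of $S\cap K$.
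\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider an iteration that adds a cut, with point $\bar x$ and index $k$. Let $z=(c^1\bar x,\dots,c^{k-1}\bar x)$ and $\zeta=\ceil{c^k\bar x}$. The vector $(z,\zeta)$ determines $\bar x^\uparrow$, and hence the iteration. Since $\bar x^\uparrow\preceq x^*$ whenever $x^*$ exists, $z$ is a relevant node. The values of $c^kx$ on the points of $S$ that give the node $z$ form a closed interval containing $c^k\bar x$. If $\zeta$ lies in this interval, then $(z,\zeta)$ is a relevant node. Otherwise $\zeta$ is the ceiling of the right endpoint, and so it is determined by $z$.

(b) Let $x\in S\cap K$ have $c^1x,\dots,c^{n-1}x\in\Z$. Then $c^nx\notin\Z$. Rounding $c^nx$ down and up gives two lexicographically consecutive points $x^\downarrow\prec x^\uparrow$ of $K\cap\Z^n$, and $x$ lies on the segment joining them. Consider the iteration whose cut removes $x$. There $\bar x\preceq x$, so $\bar x^\uparrow\preceq x^\uparrow$. If $\bar x^\uparrow\ne x^\uparrow$, then $Q(\bar x^\uparrow)$ contains $x^\downarrow$ and $x^\uparrow$, hence $x$, a contradiction. Therefore $\bar x^\uparrow=x^\uparrow$, and different nodes give different iterations.
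\end{proof}

For the standard basis and a convex set $S\subseteq[-U,U]^n$ without integer points, part (a) gives $O(U^{n-1})$ cuts. Theorem~\ref{thm:main}(i) with $p=n-1$ shows that this is tight.

\section{A polytope that is hard for every basis}\label{sec:lower}

We rename the $m-1$ variables $x_{p+1},\dots,x_n$ as
\[y_1,\dots,y_{\ceil{m/2}-1},\qquad z_0,\dots,z_{\mu-1},\]
and we put $a:=\mu-r$ and $G:=\floor{U^{1/\mu}}$. A linear form is \emph{primitive} if its coefficients are relatively prime integers. We first need $a$ equations that have no short nonzero integer solution.

\begin{lemma}\label{lem:forms}
There are primitive linear forms $F_0,\dots,F_{a-1}$ in $z_0,\dots,z_{\mu-1}$ with the following properties.
\begin{enumerate}[(a)]
\item All coefficients of $F_l$ are $O(G^r)$, and the coefficient of $z_l$ is positive and $O(1)$.
\item If $z\in\Z^\mu\setminus\{\mathbf0\}$ and $F_l(z)=0$ for all $l$, then $|z_k|\ge G^a$ for some $k<r$.
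\end{enumerate}
\end{lemma}

\begin{proof}
The case $a=0$ is trivial. Otherwise let $P_z(X,Y):=\sum_kz_kX^kY^{\mu-1-k}$. For $0\le l<a$,
\[\frac{\partial_X^{\,l}\,\partial_Y^{\,a-1-l}P_z(G,1)}{l!\,(a-1-l)!}=\sum_{k=l}^{l+r}\binom kl\binom{\mu-1-k}{a-1-l}G^{k-l}z_k.\]
Let $F_l$ be this form divided by the greatest common divisor of its coefficients. Then (a) holds.

In the situation of (b), all partial derivatives of $P_z$ of order $a-1$ vanish at $(G,1)$. By Euler's identity for homogeneous polynomials, so do those of lower order. Thus $P_z(X,1)=(X-G)^aR(X)$, where $R$ is a nonzero integer polynomial of degree less than $r$. If $X^k$ is the lowest monomial of $R$, then $z_k$ is a nonzero multiple of $G^a$.
\end{proof}

Consider the binary tree on $\{1,\dots,2m-1\}$ in which each $i<m$ has the children $2i$ and $2i+1$. We assign a primitive form $\phi_i$ to each inner vertex $i$.
\begin{itemize}
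\item For $1\le i<\ceil{m/2}$, let $\phi_i:=y_i$. These vertices have depth at most $s-1$.
\item The $a$ vertices with $\ceil{m/2}\le i<2^s$ receive $F_0,\dots,F_{a-1}$. They have depth $s-1$.
\item The $r$ vertices with $2^s\le i<m$ receive $z_0,\dots,z_{r-1}$. They have depth $s$.
\end{itemize}
All proper ancestors of an inner vertex are of the first kind. Hence the forms along a path from the root involve disjoint sets of variables.

For each vertex $i$, let $E_i\subseteq\R^n$ be the affine space with one equation for every proper ancestor $j$ of $i$. The equation is $\phi_j(x)=0$ if the path from $j$ to $i$ goes through $2j$, and $\phi_j(x)=1$ if it goes through $2j+1$. For an inner vertex $i$, define
\[X_i:=\{x\in E_i\cap[-U,U]^n:\phi_i(x)=1/2\}.\]
For a leaf $i$, let $X_i$ consist of one non-integer rational point of $E_i\cap[-U,U]^n$ of encoding length $O(\log U)$. Such a point exists, since $E_i$ meets $[-1,1]^n$ and is defined by at most $\floor{\log_2(2n+1)}<n$ equations. Our polytope is
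\begin{equation}\label{eq:S}
S:=\conv(X_1\cup\dots\cup X_{2m-1}).
\end{equation}
It has $O(1)$ vertices, each of encoding length $O(\log U)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $i<m$, let $X_i^\circ:=X_i\cap[-U/2,U/2]^n$. Note that if forms $F_l$ are present, then $r<\mu$ and so $G^r=o(U)$.
\smallskip

\noindent{\bf Claim 1:} {\em $S$ contains no integer point.}

\noindent Let $S_i$ be the convex hull of the sets $X_j$ with $j$ in the subtree rooted at $i$, so that $S=S_1$. Let $i$ be an inner vertex. The form $\phi_i$ equals $0$ on $S_{2i}$, $1/2$ on $X_i$, and $1$ on $S_{2i+1}$. An integer point of $S_i$ therefore lies in $S_{2i}$ or in $S_{2i+1}$. By induction, an integer point of $S$ lies in $X_i$ for a leaf $i$, which is impossible.
\smallskip

\noindent{\bf Claim 2:} {\em For every lattice basis and every $i<m$, we have $X_i^\circ\subseteq K$.}

\noindent Let $x\in X_i^\circ$, $b\in\Z^n$ and $\beta:=\min\{bx':x'\in S\}$. We show that $bx\ge\ceil\beta$. Let $\Lambda$ be the common kernel of $\phi_i$ and of the forms of the ancestors of $i$. By Lemma~\ref{lem:forms}(a), $\Lambda$ is spanned by integer vectors $u\in[-U/2,U/2]^n$ with at most two nonzero entries. If $bu\ne0$ for one of them, then $x\pm u\in S$ gives $bx\ge\beta+1$.

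Otherwise $b$ is a linear combination of the forms that define $\Lambda$. These are primitive and have disjoint supports, so the multipliers are integers. Hence $b$ takes a constant integer value on each of $X_{2i}$ and $X_{2i+1}$. Both values are at least $\ceil\beta$, and $bx$ is their average.
\smallskip

\noindent{\bf Claim 3:} {\em Let $w\in\Z^n$ be primitive, with $w_1=\dots=w_p=0$. Then for some $i<m$, the set $X_i^\circ$ meets $\Omega(U^{n-\sigma})$ integer translates of the line $\R w$.}

\noindent In each case below we choose $i$ with $\phi_i(w)\ne0$. A line parallel to $w$ then meets $X_i^\circ$ at most once, so it suffices to count the points of $X_i^\circ\cap(\Z^n+\R w)$.

Suppose first that $y_i(w)\ne0$ for some $i$. Take the smallest such $i$ and let $\lambda:=1/(2y_i(w))$. The equations of $X_i$ fix at most $s$ coordinates, to values that are attained on $\Z^n+\lambda w$. Each other coordinate has at least $U$ possible values in $[-U/2,U/2]$. This gives at least $U^{n-s}$ points.

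Suppose next that all $y$-coordinates of $w$ vanish and that $F_l(w)\ne0$ for some $l$. Take $i$ with $\phi_i=F_l=\sum_k\alpha_kz_k$, and let $\lambda:=1/(2F_l(w))$. Increasing $z_k$ by $\alpha_l$ and decreasing $z_l$ by $\alpha_k$ does not change $F_l$. Starting from $\lambda w$, we can thus bring every $z_k$ with $k\ne l$ into $[0,\alpha_l)$, and then $z_l=O(G^r)$. After setting the $y$-coordinates as $E_i$ requires, we have a point $x^\circ\in X_i\cap(\Z^n+\lambda w)$ with entries $o(U)$. Now consider the integer points of $[0,U/4]^n$ that vanish in the $s-1$ coordinates fixed by $E_i$. There are $\Omega(U^{n-s+1})$ of them, and $F_l$ takes $O(UG^r)$ values on them. So $\Omega(U^{n-s}G^{-r})=\Omega(U^{n-\sigma})$ of them share a value. Subtracting one of these from the others and adding $x^\circ$ gives the required points.

In the remaining case, Lemma~\ref{lem:forms}(b) gives $k<r$ with $|z_k(w)|\ge G^a$. Take $i$ with $\phi_i=z_k$. The condition $\lambda z_k(w)\in\frac12+\Z$ has $|z_k(w)|$ solutions $\lambda\in[0,1)$. As $w$ is primitive, the corresponding sets $\Z^n+\lambda w$ are disjoint. Each contains at least $U^{n-s-1}$ points of $X_i^\circ$, since $s+1$ coordinates are fixed. The total is at least $G^aU^{n-s-1}=\Omega(U^{n-\sigma})$, and Claim 3 follows.
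\smallskip

Given an admissible basis, let $w$ be a primitive vector with $c^1w=\dots=c^{n-1}w=0$. By Claims 2 and 3, $S\cap K$ has $\Omega(U^{n-\sigma})$ nodes of level $n-1$. Claim 1 and Lemma~\ref{lem:nodes}(b) finish the proof.
\end{proof}

\section{Construction of a good basis}\label{sec:upper}

By Lemma~\ref{lem:nodes}(a), Theorem~\ref{thm:main}(ii) follows from the next result, applied with a smaller $\epsilon$.

\begin{proposition}\label{prop:upper}
Let $0<\epsilon<1$, and let $U$ be sufficiently large in terms of $n$ and $\epsilon$. Let $S\subseteq[-U,U]^n$ be a nonempty compact convex set with at most one integer point. Then there is an admissible basis for which $S$ has at most $U^{n-\sigma+O(\epsilon)}$ nodes. Moreover, for $k\ge p$ the space $\{x:c^1x=\dots=c^kx=0\}$ is spanned by integer vectors in $[-U,U]^n$.
\end{proposition}

We fix $S$ and $\epsilon$ as in the proposition. We will construct symmetric convex sets $D_0\supseteq D_1\supseteq\cdots$ such that $S+D_i$ loses integer points quickly, while $D_i$ loses them slowly.

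\subsection{Symmetric sets}

We write $\#X:=|X\cap\Z^n|$. A \emph{symmetric set} is a nonempty compact convex set $X$ with $X=-X$, of any dimension. The following estimates are standard, see e.g.\ \cite[Chapter~3]{TV}.

\begin{lemma}\label{lem:count}
Let $X,Y\subseteq\R^n$ be symmetric sets and let $\rho\ge1$. Then
\[\#(\rho X)\le(5\rho)^{\dim X}\,\#X\qquad\text{and}\qquad \#X\cdot\#Y\le10^n\,\#(X+Y)\cdot\#(X\cap Y).\]
\end{lemma}

\begin{proof}
A maximal packing of translates of $X/4$ with centers in $\rho X$ shows that $(4\rho+1)^{\dim X}$ translates of $X/2$ suffice to cover $\rho X$. Each of them contains at most $\#X$ integer points, because differences of its points lie in $X$. For the second inequality, consider the map $(x,y)\mapsto x+y$ on pairs of integer points of $X$ and $Y$. Each fiber has at most $\#(2(X\cap Y))\le10^n\,\#(X\cap Y)$ elements.
\end{proof}

For a symmetric set $D$ and a point $x$, define
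\[M(x,D):=\{q\in\R^n:u+q\in S\text{ and }u-q\in S\text{ for some }u\in x+D\}.\]
This is the union of the Macbeath regions of $S$ at the points of $x+D$, each moved to the origin. It is a symmetric subset of $[-U,U]^n$ if $x\in S+D$, and it is empty otherwise. It grows with $D$, and the convexity of $S$ gives
\begin{equation}\label{eq:mid}
M(x,D)+M(x',D')\subseteq2M\Big(\frac{x+x'}2,\frac{D+D'}2\Big).
\end{equation}

\begin{lemma}\label{lem:M}
Let $D$ be a symmetric set.
\begin{enumerate}[(a)]
\item If $q\in\frac12(M(x,D)+D)$, then $M(x+q,\frac32D)\supseteq\frac12M(x,D)$.
\item $\#(S+D)\le4^n\max_{x\in\Z^n}\#(M(x,D)+D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $q=\frac12(q'+d)$ with $d\in D$, $u'\pm q'\in S$ and $u'\in x+D$. If $u''\pm q''\in S$ with $u''\in x+D$, then $\frac12(u'+q'+u'')\pm\frac12q''\in S$. The center $\frac12(u'+u'')+q-\frac12d$ lies in $x+q+\frac32D$.

(b) Let $T:=\#(S+D)>0$. Some class of $\Z^n$ modulo $2$ contains at least $T/2^n$ points of $S+D$. The midpoint of any two of them is an integer point of $S+D$. Hence there is $x\in\Z^n$ such that $x\pm q\in S+D$ for at least $T/4^n$ vectors $q\in\Z^n$. For such a $q$, write $x\pm q=u^\pm+d^\pm$ with $u^\pm\in S$ and $d^\pm\in D$. Then $\frac12(u^++u^-)\in x+D$, and so
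\[q=\tfrac12(u^+-u^-)+\tfrac12(d^+-d^-)\in M(x,D)+D.\qedhere\]
\end{proof}

\subsection{The shrinking procedure}

Put $t:=U^{-\epsilon}$, $N:=40^n$ and $\theta_i:=8n(4N)^i$. We start from
\[D_0:=\{x\in[-U,U]^n:x_1=\dots=x_p=0\}.\]
Given $D_i$ with $\#(S+D_i)>0$, choose $x^i\in\Z^n$ maximizing $\#(M(x,D_i)+tD_i)$, and define
\begin{gather*}
M_i:=M(x^i,D_i),\qquad A_i:=M_i+tD_i,\qquad B_i:=M_i+D_i,\\
L_i:=\lin\big(\Z^n\cap\theta_i^{-1}A_i\big),\qquad D_{i+1}:=\tfrac14(D_i\cap A_i\cap L_i).
\end{gather*}
We also set
\[j_i:=n-\dim L_i,\qquad \tau_i:=n-\log_U\#A_i.\]
Since the sets $D_i$ decrease, the sequence $(\tau_i)$ is nondecreasing. Let $\Gamma_i$ be the image of $x^i+(L_i\cap\Z^n)$ in $(\Z/2\Z)^n$. As $L_i\cap\Z^n$ is a direct summand of $\Z^n$, this is a coset with $2^{n-j_i}$ elements.

Finally, choose a basis of $L_i$ among the integer points of $\theta_i^{-1}A_i$. Let $\Pi_i$ be the set of its linear combinations with coefficients in $[-1,1]$. Then $\Pi_i\subseteq A_i/8$. By rounding coefficients, we see that $u+\Pi_i$ contains an integer point for every $u\in L_i$, and at least two if $\dim L_i\ge1$. Likewise, every integer point of $L_i$ is congruent modulo $2$ to an integer point of $\Pi_i$.

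The next lemma is the key to the proof. It says that a step controls every later step that shares a parity class with it.

\begin{lemma}\label{lem:overlap}
Let $i<k$ and $\Gamma_i\cap\Gamma_k\ne\emptyset$. Then $\#B_k\le N\,\#A_i$, $L_k\subseteq L_i$, and
\begin{equation}\label{eq:incl}
\Z^n\cap\frac1{N\rho}B_k\subseteq\frac4\rho A_i\qquad\text{for every }\rho\ge1.
\end{equation}
\end{lemma}

\begin{proof}
There are integer points $x\in x^i+\Pi_i$ and $x'\in x^k+\Pi_k$ that are congruent modulo $2$. By Lemma~\ref{lem:M}(a), $M(x,\frac32D_i)\supseteq M_i/2$ and $M(x',\frac32D_k)\supseteq M_k/2$. The point $x'':=(x+x')/2$ is integer. Since $D_k\subseteq D_i/4$, inclusion \eqref{eq:mid} gives $M_i+M_k\subseteq4M(x'',D_i)$. Using $D_k\subseteq A_i$, we obtain
\[A_i+B_k\subseteq2A_i+M_k\subseteq8\big(M(x'',D_i)+tD_i\big).\]
By Lemma~\ref{lem:count} and the choice of $x^i$, it follows that $\#B_k\le\#(A_i+B_k)\le N\,\#A_i$.

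Let $z$ be an integer point of $B_k/N$. The $N+1$ sets $lz+(A_i\cap\Z^n)$, $l=0,\dots,N$, lie in $A_i+B_k$, so two of them meet. Hence a positive integer multiple of $z$ lies in $2A_i$, and so $z\in2A_i$. If $z$ is an integer point of $B_k/(N\rho)$, we apply this to $\floor\rho z$ and get \eqref{eq:incl}, as $\floor\rho\ge\rho/2$. Finally, \eqref{eq:incl} with $\rho=4\theta_i$ gives $L_k\subseteq L_i$, because $A_k\subseteq B_k$ and $\theta_k\ge4N\theta_i$.
\end{proof}

The assumption on the integer points of $S$ guarantees that the procedure makes progress.

\begin{lemma}\label{lem:progress}
If $\dim L_i\ge1$ and $D_i\subseteq L_i$, then $\#A_i\le2Nt\,\#B_i$.
\end{lemma}

\begin{proof}
We first show that $tD_i\not\subseteq A_i/2$. Otherwise $A_i\subseteq M_i+A_i/2$, and comparing support functions gives $A_i/2\subseteq M_i$. Let $q^1,\dots,q^d$ be the basis that defines $\Pi_i$. Then $nq^l\in M_i$, so $u^l\pm nq^l\in S$ for some $u^l\in x^i+D_i$. Let $u$ be the average of $u^1,\dots,u^d$. By convexity, $u+\Pi_i\subseteq S$. Since $u\in x^i+L_i$, the set $u+\Pi_i$ contains two integer points, a contradiction.

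Now take $y\in tD_i$ with $y\notin A_i/2$. For integers $0\le l\le1/(2t)$, the sets $ly+A_i/4$ are pairwise disjoint and lie in $D_i/2+A_i/4\subseteq B_i$. As $y\in L_i$ and $\Pi_i\subseteq A_i/8$, each of them contains an integer translate of $A_i/8$, and thus at least $\#A_i/N$ integer points.
\end{proof}

Let
\[I:=\ceil{n+2^n\big(1+2(n+1)/\epsilon\big)},\qquad\eta:=\epsilon/(I+1).\]
We only consider indices $i\le I$. Since $U$ is large, each factor below that depends only on $n$ and $\epsilon$ may be assumed to be at most $U^\eta$. We need to count integer points at several scales, so for $g\in[0,1)$ and a symmetric set $X$ we define
\[\delta_g(X):=(1-g)n-\log_U\#(U^{-g}X).\]
In particular, $\delta_0(A_i)=\tau_i$.

\begin{lemma}\label{lem:est}
For all $g\in[0,1)$ and all indices $i,k\le I$ for which the sets are defined,
\begin{gather}
\delta_g(D_{i+1})\le\delta_g(D_i)+\delta_g(A_i)-\delta_g(B_i)+\eta,\label{E1}\\
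(1-g)j_i-\eta\le\delta_g(A_i)\le\tau_i-gj_i+\eta,\label{E2}\\
(1-g)j_i-(n+1)\epsilon\le\delta_g(B_i)\le\delta_g(A_i),\label{E3}\\
\delta_g(A_i)-\eta\le\delta_g(B_k)\quad\text{if $i<k$ and $\Gamma_i\cap\Gamma_k\ne\emptyset$},\label{E4}\\
\log_U\#(S+D_i)\le n-\tau_i+(n+1)\epsilon.\label{E5}
\end{gather}
\end{lemma}

\begin{proof}
Write $X':=U^{-g}X$. We use Lemma~\ref{lem:count} throughout. The integer points of $\theta_i^{-1}(D_i'\cap A_i')$ lie in $L_i$, and hence in $D_{i+1}'$. Also $D_i'+A_i'\subseteq2B_i'$. Therefore
\[\#D_i'\cdot\#A_i'\le(500\,\theta_i)^n\,\#B_i'\cdot\#D_{i+1}',\]
which gives \eqref{E1}.

The integer points of $\theta_i^{-1}A_i'$ lie in $L_i\cap[-U^{1-g},U^{1-g}]^n$, and a point of $L_i$ is determined by a suitable set of $n-j_i$ coordinates. Thus $\#A_i'\le(5\theta_i)^n(3U^{1-g})^{n-j_i}$. Moreover
\[\#A_i\le(5\theta_i)^n\,\#(A_i\cap L_i)\le(5\theta_i)^n(5U^g)^{n-j_i}\,\#A_i'.\]
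These two bounds give \eqref{E2}.

Inequalities \eqref{E3} follow from \eqref{E2}, from $A_i\subseteq B_i\subseteq U^\epsilon A_i$, and from $2\eta\le\epsilon$. Inclusion \eqref{eq:incl} with $\rho=U^g$ gives \eqref{E4}. Finally, \eqref{E5} follows from Lemma~\ref{lem:M}(b) and the choice of $x^i$, since $M(x,D_i)+D_i\subseteq U^\epsilon(M(x,D_i)+tD_i)$ for every $x$.
\end{proof}

We stop the procedure at the first index $h$ for which one of the following holds:
\begin{itemize}
\item[(S1)] $\#(S+D_h)=0$, or $\tau_h\ge\sigma-\epsilon$;
\item[(S2)] there are $r+1$ distinct sets among the $\Gamma_k$ with $k\le h$ and $j_k=s$.
\end{itemize}

\begin{lemma}
We have $h\le I$, and $j_i\le s$ for all $i<h$.
\end{lemma}

\begin{proof}
If (S1) fails at $i\le I$, then \eqref{E2} with $g=0$ gives $j_i\le\tau_i+\eta<\sigma\le s+1$. So $j_i\le s<n$.

Suppose that (S1) fails at all of $0,\dots,I$. If $D_i\not\subseteq L_i$, then $\dim D_{i+1}<\dim D_i$, and this happens at most $n$ times. Let $i<k$ be two of the other indices with $x^i\equiv x^k$ modulo $2$. By Lemmas~\ref{lem:progress} and~\ref{lem:overlap},
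\[\#A_k\le2N^2t\,\#A_i\le U^{-\epsilon/2}\,\#A_i.\]
Since $1\le\#A_i\le U^{n+1}$, each parity class accounts for at most $1+2(n+1)/\epsilon$ such indices. There are then at most $I$ indices in all, a contradiction.
\end{proof}

\subsection{The size of the sets $D_i$}

By \eqref{E1}, step $i$ costs $D_i$ about $\delta_g(A_i)-\delta_g(B_i)$ in the exponent. We regard this cost as the length of an interval and bound the number of intervals that can overlap.

\begin{lemma}\label{lem:size}
\begin{enumerate}[(a)]
\item For every $i<h$, we have $\#(S+D_i)\le U^{n-\sigma+O(\epsilon)}\,\#D_{i+1}$.
\item There is $g\in[0,1)$ such that $\#(S+D_h)\le U^{n-\sigma+g+O(\epsilon)}$ and such that, if $g>0$, the set $D_h/(2nU^g)$ contains a nonzero integer point.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g\in[0,1)$ for the moment. No constant below depends on $g$. For $i<h$, consider the open interval
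\[J_i:=\big(\delta_g(B_i),\ \delta_g(A_i)-\eta\big),\]
which may be empty, and let $|J_i|$ be its length. Since $\#(U^{-g}D_0)\ge U^{(1-g)(m-1)}$, inequality \eqref{E1} gives
\begin{equation}\label{eq:budget}
\log_U\#(U^{-g}D_k)\ge(1-g)(m-1)-\sum_{i<k}|J_i|-2\epsilon\qquad(k\le h).
\end{equation}
Let $\chi(\xi):=\min\{2^{\floor\xi},\mu\}$ for $\xi\ge0$, let $\chi(\xi):=0$ for $\xi<0$, and let $\kappa(\xi):=\int_{-\infty}^\xi\chi$. Then
\begin{equation}\label{eq:kappa}
\kappa(s+f)=2^s-1+\mu f\quad\text{for }f\ge0,\qquad\text{and in particular}\quad\kappa(\sigma)=m-1.
\end{equation}

\noindent{\bf Claim 1:} {\em For every $\xi_0\in\R$,}
\[\sum_{i<h}\big|J_i\cap(-\infty,\xi_0]\big|\le(1-g)\,\kappa\Big(\frac{\xi_0}{1-g}\Big)+O(\epsilon).\]
Let $\nu(\xi)$ be the number of indices $i<h$ with $\xi\in J_i$. By \eqref{E4}, their cosets $\Gamma_i$ are pairwise disjoint, so $\sum2^{-j_i}\le1$, where the sum is over these indices. All of them have $j_i\le s$. As (S2) fails before $h$, the number $u$ of those with $j_i=s$ is at most $r$. From $u+2(\nu(\xi)-u)\le2^s$ we get $2\nu(\xi)\le m$, that is, $\nu(\xi)\le\mu$.

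Next let $\xi':=(\xi+(n+1)\epsilon)/(1-g)$. By \eqref{E3}, these indices satisfy $j_i\le\xi'$. So $\nu(\xi)=0$ if $\xi'<0$, and $\nu(\xi)\le2^{\floor{\xi'}}$ otherwise. Altogether $\nu(\xi)\le\chi(\xi')$. Integrating over $\xi\le\xi_0$ and using $\chi\le\mu$, we obtain Claim 1.
\smallskip

To prove (a), take $g=0$. By \eqref{E2}, the intervals $J_0,\dots,J_i$ lie to the left of $\tau_i$, and $-\eta\le\tau_i<\sigma$. By \eqref{eq:budget}, \eqref{eq:kappa} and Claim 1,
\[\log_U\#D_{i+1}\ge\kappa(\sigma)-\kappa(\tau_i)-O(\epsilon)\ge\sigma-\tau_i-O(\epsilon).\]
Together with \eqref{E5}, this is (a).

We turn to (b). If (S1) holds, then $g=0$ works, by \eqref{E5}. So assume that (S1) fails and (S2) holds. Then $j_h=s$, and $\tau_h\ge s-\eta$ by \eqref{E2}. With $f:=\max\{\tau_h-s,0\}$ we have
\begin{equation}\label{eq:f}
\tau_i\le s+f\quad(i\le h),\qquad\#(S+D_h)\le U^{n-s-f+O(\epsilon)}.
\end{equation}
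Let $g:=\max\{r/\mu-f-C\epsilon,\,0\}<1$, where the constant $C=C(n)\ge1$ is chosen below. By \eqref{eq:f}, the bound on $\#(S+D_h)$ in (b) holds. It remains to find the integer point when $g>0$. Put
\[\xi_0:=(1-g)s+f+\eta.\]

\noindent{\bf Claim 2:} $\sum_{i<h}|J_i\cap(\xi_0,\infty)|\le g(\mu-r)$.

\noindent Call an index $i<h$ \emph{late} if $J_i$ meets $(\xi_0,\infty)$. By \eqref{E2} and \eqref{eq:f}, $J_i$ lies to the left of $s+f-gj_i$. Hence a late index has $j_i<s$.

Let $i$ be late, and let $k\le h$ have $j_k=s$. Then $\Gamma_i\cap\Gamma_k=\emptyset$. Indeed, if they meet and $k<i$, then Lemma~\ref{lem:overlap} gives $j_i\ge s$. If they meet and $i<k$, then \eqref{E2}--\eqref{E4} give
\[\delta_g(A_i)-\eta\le\delta_g(B_k)\le\delta_g(A_k)\le\tau_k-gs+\eta\le\xi_0,\]
so $i$ is not late. Furthermore, two cosets with $j_k=s$ that meet have the same subspace $L_k$ by Lemma~\ref{lem:overlap}, and so they are equal. The $r+1$ cosets in (S2) are therefore disjoint. It follows that the cosets of the late indices cover at most $2^{n-s}(2^s-r-1)$ parity classes.

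For each late $i$, divide the length of $J_i\cap(\xi_0,\infty)$ equally among the $2^{n-j_i}$ classes in $\Gamma_i$. Fix a class $\gamma$ that receives something, and let $k$ be the last late index with $\gamma\in\Gamma_k$. By \eqref{E4}, the intervals of the late indices $i$ with $\gamma\in\Gamma_i$ are disjoint, and $J_k$ is the rightmost one. Their total length beyond $\xi_0$ is thus at most $s+f-gj_k-\xi_0\le g(s-j_k)$. They all have $j_i\le j_k$, by Lemma~\ref{lem:overlap}. Since $l\le2^{l-1}$ for integers $l\ge1$, the class $\gamma$ receives at most
\[g(s-j_k)\,2^{j_k-n}\le g\,2^{s-1-n}.\]
The sum over all classes is at most $g(2^s-r-1)/2=g\big(\frac{m-1}2-r\big)\le g(\mu-r)$, as claimed.
\smallskip

By \eqref{eq:budget}, \eqref{eq:kappa} and the two claims, there is a constant $C'=C'(n)>0$, independent of $C$, such that
\begin{align*}
\log_U\#(U^{-g}D_h)&\ge(1-g)(m-1)-(1-g)(2^s-1)-\mu f-g(\mu-r)-C'\epsilon\\
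&=r-\mu(f+g)-C'\epsilon=(\mu C-C')\epsilon.
\end{align*}
We take $C:=C'+1$. Then $\#(U^{-g}D_h)\ge U^\epsilon>(10n)^n$, and Lemma~\ref{lem:count} shows that $D_h/(2nU^g)$ contains more than one integer point.
\end{proof}

\subsection{The basis}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $i\le h$, let $V_i$ be the span of the integer points of $D_i/(2n)$. Then
\[V_h\subseteq\dots\subseteq V_0=\{x:x_1=\dots=x_p=0\}.\]
Let $g$ be as in Lemma~\ref{lem:size}(b). Choose a basis of $V_h$ among the integer points of $D_h/(2n)$, beginning with a nonzero integer point of $D_h/(2nU^g)$ if $g>0$. Extend it to a basis of $V_{h-1}$ by integer points of $D_{h-1}/(2n)$, and continue up to $V_0$. This gives vectors $w^1,\dots,w^{n-p}$. Let $W_l:=\lin\{w^1,\dots,w^l\}$.

There is a lattice basis $b^1,\dots,b^{n-p}$ of $V_0\cap\Z^n$ whose first $l$ vectors span $W_l$, for every $l$. Let $c^1,\dots,c^n$ be the basis dual to $e^1,\dots,e^p,b^{n-p},\dots,b^1$. It is admissible, and
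\[\{x:c^1x=\dots=c^kx=0\}=W_{n-k}\qquad(k\ge p).\]
This gives the last assertion of the proposition.

There is at most one node of level $n$. There are $O(U^p)$ nodes of level less than $p$, and $p\le n-\sigma$ because $\sigma\le\kappa(\sigma)=m-1$. It remains to bound, for $1\le l\le n-p$, the number $T_l$ of integer translates of $W_l$ that meet $S$.

Let $i\le h$ be the largest index with $W_l\subseteq V_i$. Then $w^1,\dots,w^l\in D_i/(2n)$. If an integer translate of $W_l$ meets $S$ in a point $u$, then by rounding it contains an integer point of $u+D_i/2$. It therefore contains at least $\#(W_l\cap\frac12D_i)$ integer points of $S+D_i$. Different translates are disjoint, so
\[T_l\cdot\#\big(W_l\cap\tfrac12D_i\big)\le\#(S+D_i).\]
If $i<h$, then $V_{i+1}\subseteq W_l$, and so $\#(W_l\cap\frac12D_i)\ge\#(D_{i+1}/(2n))\ge(10n)^{-n}\,\#D_{i+1}$. If $i=h$, the multiples of $w^1$ show that $\#(W_l\cap\frac12D_h)\ge U^g$. In both cases Lemma~\ref{lem:size} gives $T_l\le U^{n-\sigma+O(\epsilon)}$.
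\end{proof}

The algorithm only visits relevant nodes, so the upper bound carries over to feasible programs.

\begin{corollary}\label{cor:feasible}
Let $n\ge3$ and $\epsilon>0$, and let $U$ be sufficiently large. Consider problem \eqref{eq:problem} with $c=e^1$ and a nonempty compact convex set $S\subseteq[-U,U]^n$.
\begin{enumerate}[(a)]
\item If there is at most one optimal solution, then for some lattice basis with $c^1=c$ the lex-cut algorithm adds at most $U^{n-\sigma(n)+\epsilon}$ cuts.
\item In general the same holds with $\sigma(n)$ replaced by $\sigma(n+1-\ceil{\log_2n})=\sigma(n)-O((\log n)/n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:sigma}, $0\le\sigma(m+1)-\sigma(m)\le1/\floor{m/2}$ for all $m\ge2$. This gives the estimate in (b). By Theorem~\ref{thm:main}(ii) we may assume that $S\cap\Z^n\ne\emptyset$. By Lemma~\ref{lem:nodes}(a) it suffices to count relevant nodes. Let $\hat x$ be the lex-min integer point of $S$ for the standard basis.

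(a) The set $S':=\{x\in S:x_1\le\hat x_1\}$ has exactly one integer point. Apply Proposition~\ref{prop:upper} to $S'$ with $p=1$. Every relevant node of $S$ is a node of $S'$.

(b) Let $p:=\ceil{\log_2n}<n$. For every admissible basis, the lex-min integer point of $S$ agrees with $\hat x$ in the first $p$ coordinates. Let $S'$ be the convex hull of $\hat x$ and the sets
\[\{x\in S:x_l=\hat x_l\ (l<i),\ x_i\le\hat x_i-1\},\qquad i=1,\dots,p.\]
Every point of $S'\setminus\{\hat x\}$ precedes $\hat x$ in the standard lexicographic order, so $\hat x$ is the only integer point of $S'$. Apply Proposition~\ref{prop:upper} to $S'$.

A relevant node of $S$ of level $k$ is either a node of $S'$ or agrees with $\hat x$ in its first $\min\{k,p\}$ entries. For $k<p$ there is one node of the second kind. For $k\ge p$, the last assertion of Proposition~\ref{prop:upper} and rounding show that such a node equals $(c^1x,\dots,c^kx)$ for an integer point $x$ with entries $O(U)$ and $x_l=\hat x_l$ for $l\le p$. So there are $O(U^{n-p})$ of them. This is within the bound, since $p\ge\sigma(n+1-p)$.
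\end{proof}

\section{Comparison with enumeration and with changing bases}\label{sec:comp}

Consider the enumeration that branches on the integer values of $c^1x$, then of $c^2x$, and so on, and discards empty subproblems. If $S$ has no integer point, its nonempty subproblems are exactly the nodes of $S$. Both of our bounds were proved by counting nodes. They therefore apply to this method, and they also have a purely geometric form.

\begin{corollary}
Fix $n\ge3$, and let $S$ range over the nonempty compact convex subsets of $[-U,U]^n$ without integer points. As $U\to\infty$, the maximum over $S$ of each of the following quantities is $U^{n-\sigma(n+1)+o(1)}$:
\begin{enumerate}[(a)]
\item the minimum, over all lattice bases, of the number of nodes of $S$;
\item the minimum, over all $w\in\Z^n\setminus\{\mathbf0\}$, of the number of lines parallel to $w$ that meet both $\Z^n$ and $S$.
\end{enumerate}
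\end{corollary}

\begin{proof}
The nodes of level $n-1$ correspond to the lines in (b) for one vector $w$, so (b) is at most (a). With $p=0$, Proposition~\ref{prop:upper} bounds (a) from above, and Claim 3 in Section~\ref{sec:lower} bounds (b) from below.
\end{proof}

So, in the worst case and with the best basis, lex-cuts and enumeration have the same exponent. Already for $n=3$, no unimodular reformulation makes branching in a fixed order of the variables polynomial in the encoding length. This applies in particular to the reverse branch-and-bound method on the rangespace reformulation studied in~\cite{PT}.

The picture is different if the whole basis may change after every cut. Cook, Coullard and Tur\'an~\cite{CCT} proved that a rational polytope without integer points can be made empty by a sequence of Chv\'atal--Gomory cuts whose length is bounded by a function of $n$. By \cite[Proposition~5.1]{CDDR}, every Chv\'atal--Gomory cut that removes a point is implied by a lex-cut for some basis. Hence $O(1)$ lex-cuts from varying bases suffice for the polytope \eqref{eq:S}. The whole factor $U^{n-\sigma}$ is the cost of keeping one basis.

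\section{Concluding remarks}\label{sec:conc}

Our upper bound is an existence statement. We have not examined whether a basis that attains the exponent can be found in time polynomial in $\log U$ for fixed $n$. We also do not know whether the factor $U^\epsilon$ in Theorem~\ref{thm:main}(ii) can be replaced by a constant, or whether the loss of $O((\log n)/n)$ in Corollary~\ref{cor:feasible}(b) can be avoided.

The lower bound concerns the algorithm as stated in \cite{CDDR}, where the bounds $\ell_i$ are computed once. A variant mentioned there recomputes them during the run. The points that we count survive the entire Chv\'atal--Gomory closure of \eqref{eq:S}, by Claim 2 in Section~\ref{sec:lower}, but repeated updates can produce cuts of higher rank. It is open whether they lower the exponent.

\end{document}
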